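# How much can ambiguous training data from the class overlap help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An annotator who cannot decide between the positive (P) and negative (N) classes may label a sample as ambiguous (A). Otani et al. (2020) proposed training on such samples to improve a classifier that is tested only on P and N. We determine how much data any method can save in this way. We assume that the input space is countable and that, as in their toy problem, the density of A samples is a known multiple of the smaller of the P and N densities.

Consider any family of distributions whose Bayes classifiers lie in a class of size at most $2^k$. Suppose that some learner attains expected excess risk $\varepsilon$ from $n$ samples labeled P, N, or A. We show that expected excess risk $16\varepsilon$ is attainable from
$$O\big(\min\{nk,\ \sqrt{nk}/\varepsilon,\ n/\varepsilon\}\big)$$
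P and N samples alone. We construct families for which this bound is optimal whenever $k\ge2$, $\varepsilon$ is small, and $C/\varepsilon\le n\le k/\varepsilon^2$. The largest possible saving is therefore a factor $\Theta(\min\{k,1/\varepsilon\})$. If instead $n$ is well below $1/\varepsilon$ and a constant failure probability is allowed, the saving is at most a constant factor. All constants depend only on the density multiple. Our reductions are statistical and are not computationally efficient.

## 1 Introduction

Training sets for binary classification often contain samples that an expert declines to call positive (P) or negative (N). Otani et al. (2020) suggested keeping these ambiguous (A) samples, and called the resulting problem *classification with ambiguous data* (CAD). Their method, the CAD-SVM, builds on classification with reject option (Cortes et al., 2016) and uses a calibrated convex loss. The improvements they measured were small, and they attributed this to the limited information in A samples. This leaves open how much a better method could gain.

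We answer this question for all methods at once, in the case where A samples come from the overlap of the two classes. The answer allows arbitrary prior knowledge about the data, including any relation between the location of the overlap and the decision boundary.

The closest earlier results concern semi-supervised learning, where Ben-David et al. (2008) asked whether unlabeled data provably helps. For noiseless labels, knowing the input distribution saves at most a factor $O(\log|\mathcal H|)$ for a finite class $\mathcal H$ (Darnstädt et al., 2013), and this order is attained (Golovnev et al., 2019). Göpfert et al. (2019) compared minimax risks on a fixed family of distributions, as we do. They noted that unlabeled samples can be simulated by erasing labels. However, A samples cannot be produced in this way, because the overlap is a nonlinear function of the data distribution.

Learning with a Universum also uses samples that belong to neither class (Weston et al., 2006; Sinz et al., 2007). Learning with privileged information uses side information that is available only in training (Pechyony and Vapnik, 2010; Sharoni and Sabato, 2023). These studies analyze particular algorithms and do not limit the gain of an arbitrary one.

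Two existing techniques do give such limits. Suppose that a CAD learner attains excess risk $\varepsilon$ from $n$ samples. Following the reduction of Hopkins et al. (2022), we may run it on every possible marking of $O(n)$ P and N samples as ambiguous and validate the outputs. This takes $O(n/\varepsilon^2)$ samples. Alternatively, we may ignore the learner and use a distribution-free bound, whose optimal form is known at every noise level (Mathiasen et al., 2026). Neither approach gives the right answer in general. Table 1 compares them with our bounds.

**Table 1.** Numbers of P and N samples that suffice for expected excess risk $O(\varepsilon)$, given a CAD learner that attains $\varepsilon$ from $n$ samples. The class $\mathcal H$ contains the Bayes classifiers, and A samples follow Eq. (2).

| Method | Condition on $\mathcal H$ | P and N samples |
|---|---|---|
| Enumeration and validation | None | $O(n/\varepsilon^2)$ |
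| Empirical risk minimization | Size at most $2^k$ | $O(k/\varepsilon^2)$ |
| Theorem 2 | Size at most $2^k$ | $O(nk)$ |
| Theorem 2 | VC dimension $v$ | $O(nv\log(2n))$ |
| Theorem 3 | None | $O(n/\varepsilon)$ |
| Theorem 4 | Size at most $2^k$ | $O(\sqrt{nk}/\varepsilon+n)$ |

Our starting point is that A samples are distributed like the mistakes of the Bayes classifier. The difficulty is that this classifier is the object to be learned. Under a wrong guess, the CAD learner receives corrupted input, on which it may behave arbitrarily. We give four ways around this difficulty. In one of them, two candidate classifiers play a game to decide which samples are declared ambiguous, and the observed labels decide who moves. We then give one construction that matches the minimum of our three bounds for finite classes.

Section 2 fixes notation for supervised classification. Section 3 states the reductions, which act as lower bounds for every CAD method. Section 4 presents the matching example, and Section 5 concludes. The proofs are in the appendices.

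## 2 Supervised classification

This section describes the baseline against which ambiguous data will be measured.

### 2.1 Formulation

Let $\mathcal X$ be a countable input space, such as a set of feature vectors stored with finite precision. No bound below depends on its size. For a distribution $p$ on $\mathcal X\times\{1,-1\}$, define
$$\mu(x)=p(x,1)+p(x,-1),\qquad \nu(x)=\min_y p(x,y),\qquad \sigma(x)=|p(x,1)-p(x,-1)|.$$
We call $\nu$ the *overlap*. Its total mass is the Bayes risk, which is at most $1/2$. A Bayes classifier is any $h^*:\mathcal X\to\{1,-1\}$ with $p(x,-h^*(x))=\nu(x)$ for all $x$. Every classifier $f$ satisfies
$$p(x,-f(x))=\nu(x)+\sigma(x)1_{f(x)\ne h^*(x)}. \tag{1}$$
Thus, if $R$ denotes the misclassification rate, the excess risk is
$$\mathcal E(f)=R(f)-R(h^*)=\sum_x\sigma(x)1_{f(x)\ne h^*(x)}.$$
A function $f:\mathcal X\to[-1,1]$ stands for the randomized classifier with mean prediction $f$. Its excess risk is $\frac12\mathbb E_p[y(h^*(x)-f(x))]$.

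A *model* $\mathcal P$ is any set of distributions $p$. A class $\mathcal H$ is a *Bayes class* for $\mathcal P$ if it contains a Bayes classifier of every $p\in\mathcal P$. A *PN learner* maps independent samples from $p$ and a random seed to a classifier, which need not belong to $\mathcal H$. Let $N_{\rm PN}(\mathcal P,\varepsilon)$ be the least positive sample size at which some PN learner has expected excess risk at most $\varepsilon$ for all $p\in\mathcal P$.

### 2.2 Empirical risk minimization

If $\mathcal H$ is a finite Bayes class, minimizing the empirical error over $\mathcal H$ on $N$ samples gives expected excess risk at most $\sqrt{2\ln|\mathcal H|/N}$. This follows from Hoeffding's lemma. Hence $|\mathcal H|\le2^k$ implies $N_{\rm PN}(\mathcal P,\varepsilon)\le\lceil2k/\varepsilon^2\rceil$. Throughout, $k$ is a positive integer and $0<\varepsilon<1$.

## 3 Classification with ambiguous data

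We now define the CAD problem and show how to remove the A samples from an arbitrary learner.

### 3.1 Formulation

Fix a known constant $\kappa>0$, and let the label $0$ denote the A class. Training samples are drawn independently from
$$p_0(x,\pm1)=\frac{p(x,\pm1)}{1+\kappa R(h^*)},\qquad p_0(x,0)=\frac{\kappa\,\nu(x)}{1+\kappa R(h^*)}, \tag{2}$$
and test samples are drawn from $p$. Discarding the A samples leaves samples from $p$, and retains at least a fraction $2/(2+\kappa)$ of the data on average.

The toy dataset of Otani et al. (2020) has this form. Its separable regions contain no A samples. Its mixed region contains A samples in proportion $r$, and P and N samples in proportion $(1-r)/2$ each. Therefore $\kappa=2r/(1-r)$.

A *CAD learner* receives samples from $p_0$, and $N_{\rm CAD}(\mathcal P,\varepsilon)$ is defined in the same way as $N_{\rm PN}$. In the rest of this section, $\mathcal A$ is an arbitrary CAD learner that uses $n$ samples, and
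$$\ell=\lceil(2+4\kappa)n\rceil.$$
Constants in asymptotic notation depend only on $\kappa$.

### 3.2 Simulation with a known Bayes classifier

A *probe* is a random element of $\mathcal X\cup\{\bot\}$ that equals $x$ with probability $\nu(x)$, and $\bot$ with the remaining probability. For a classifier $h$, let $o_h(x,y)=x$ if $y\ne h(x)$, and $o_h(x,y)=\bot$ otherwise. If $(x,y)\sim p$, then $o_{h^*}(x,y)$ is a probe.

A *schedule* is a random sequence of slots. Each slot is independently a *sample slot* with probability $1/(1+\kappa)$ and a *probe slot* otherwise. The sequence ends at the $n$th sample slot, so it has $\kappa n$ probe slots on average.

To *run* $\mathcal A$ on a schedule, we put a labeled pair in each sample slot and an element of $\mathcal X\cup\{\bot\}$ in each probe slot. We read an $x$ in a probe slot as $(x,0)$, skip every $\bot$, and give the first $n$ items to $\mathcal A$. The following lemma is proved in Appendix A.

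**Lemma 1.** *If the slots hold independent samples from $p$ and independent probes, then $\mathcal A$ receives $n$ independent samples from $p_0$. The same is true if the schedule uses $2\kappa$ in place of $\kappa$ and the probes use $\nu/2$ in place of $\nu$. In both cases, conditioning the schedule to have at most $\ell$ slots at most doubles the expectation of any nonnegative function of the output.*

We call a schedule conditioned in this way *short*. It remains to fill the probe slots without knowing $h^*$.

### 3.3 Simulation by recursion

Our first method keeps a sample in a probe slot only if the classifier obtained recursively without it misclassifies it. The recursion has the shape of Welzl's (1991) algorithm for smallest enclosing balls. Appendix B analyzes it.

**Theorem 1.** *There is a PN learner, whose sample size is independent of the data and has mean $(1+\kappa)n$, with the following property. For every $p$ and every $\alpha\ge0$, its output $f$ and the output $f_{\mathcal A}$ of $\mathcal A$ satisfy*
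$$\Pr(\mathcal E(f)\le\alpha)\ \ge\ \Pr(\mathcal E(f_{\mathcal A})\le\alpha)-\kappa n\alpha.$$

Taking $\alpha=0$ shows that the probability of finding a Bayes classifier exactly is fully preserved. The theorem says nothing once $\alpha\ge1/(\kappa n)$, and the remaining methods address that range.

### 3.4 Simulation by a random-turn game

Fix a test point $x$ and two classifiers $g,h$ with $g(x)\ne h(x)$. Draw a schedule, a seed for $\mathcal A$, and a sample $(x_i,y_i)\sim p$ for every slot. Sample slots keep their samples. A probe slot with $g(x_i)=h(x_i)$ receives $o_g(x_i,y_i)$.

The other probe slots are *disputed*, and are filled in order by a game of perfect information between $g$ and $h$. At slot $i$, the classifier that predicts $y_i$ at $x_i$ chooses whether the slot holds $x_i$ or $\bot$. At the end we run $\mathcal A$, and the classifier that agrees with its output at $x$ wins. We always refer to the winner under optimal play.

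If one player is $h^*$, its opponent moves at a disputed slot with probability $\nu(x_i)/\mu(x_i)\le1/2$. This is also the probability that $o_{h^*}$ would put $x_i$ in the slot. The next lemma shows that this coincidence is enough.

**Lemma 2.** *Let $F:\{0,1\}^m\to\mathbb R$ and $t_1,\dots,t_m\in[0,1/2]$. Independently for each $i$, let $\operatorname{op}^i$ be $\min$ with probability $t_i$ and $\max$ otherwise. Let $\xi_i$ be independent Bernoulli variables with means $t_i$. Then*
$$\mathbb E\big[\operatorname{op}^1_{z_1}\cdots\operatorname{op}^m_{z_m}F(z_1,\dots,z_m)\big]\ge\mathbb E F(\xi_1,\dots,\xi_m).$$

This is a one-sided, fixed-order variant of a theorem of Peres et al. (2007), which says that the value of a random-turn selection game equals its mean payoff under random play. A tournament of such games gives the following result. Appendix C proves both statements.

**Theorem 2.** *Let $\mathcal H$ be a class of classifiers. For a distribution $p$ with a Bayes classifier $h^*\in\mathcal H$, write $\delta(x)=\Pr(f_{\mathcal A}(x)\ne h^*(x))$. There are PN learners with the following guarantees for all such $p$ and all $x$.*

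1. *If $|\mathcal H|=2$, a learner with mean sample size $(1+\kappa)n$ disagrees with $h^*$ at $x$ with probability at most $\delta(x)$.*
2. *Let $b\ge1$ be an integer such that $\mathcal H$ has at most $2^b$ restrictions to any set of at most $2b\ell$ points. A learner with $2b\ell$ samples disagrees with $h^*$ at $x$ with probability at most $16\delta(x)$.*

*In part 2, we may take $b=k$ if $|\mathcal H|\le2^k$, and $b=v\lceil2\log_2(6\ell)\rceil$ if $\mathcal H$ has VC dimension $v\ge1$.*

Multiplying by $\sigma(x)$ and summing over $x$ gives the same comparisons for the expected excess risk. They hold for each distribution separately, and not only in the worst case over a model.

### 3.5 Simulation by successive refinement

When $\mathcal H$ is large, we can replace $h^*$ by a preliminary classifier $f$. By Eq. (1), this corrupts only about $n\mathcal E(f)$ probes. Guessing which ones to remove costs about $n\mathcal E(f)$ bits, so $O(n/\mathcal E(f))$ validation samples suffice to halve the excess risk. Appendix D iterates this step.

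**Theorem 3.** *For every $\varepsilon$, there is a PN learner with at most $6\ell/\varepsilon$ samples whose output $f$ satisfies, for every $p$,*
$$\mathbb E\,\mathcal E(f)\le3\,\mathbb E\,\mathcal E(f_{\mathcal A})+\varepsilon.$$

### 3.6 Simulation by an information bound

Our last method rests on the fact that a probe says at most twice as much about $h^*$ as a labeled sample does, whatever has been observed before. We write $I$ for mutual information and ${\rm KL}$ for relative entropy, both in nats.

**Lemma 3.** *Let $p$ be random with finitely many possible values, and let $h^*$ be a Bayes classifier determined by $p$. Let $W$ be a discrete random variable. Given $p$, draw a sample $Z\sim p$ and a probe $O$ independently of $W$. Then*
$$I(h^*;O\mid W)\le2\,I(h^*;Z\mid W).$$

If $|\mathcal H|\le2^k$, there are only $k$ bits to learn about $h^*$. After a suitable number of labeled samples, of order $Bn$, the whole input of $\mathcal A$ therefore carries only $O(k/B)$ further bits about it. Appendix E proves the lemma and turns this observation into a learner.

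**Theorem 4.** *Suppose that $\mathcal P$ has a Bayes class of size at most $2^k$, and that $\mathcal A$ has expected excess risk at most $\varepsilon$ for all $p\in\mathcal P$. Then*
$$N_{\rm PN}(\mathcal P,6\varepsilon)\le6\sqrt{\ell k}/\varepsilon+6\ell.$$

For $n\le k/\varepsilon^2$ this bound is $O(\sqrt{nk}/\varepsilon)$. For larger $n$, Section 2.2 gives the same estimate. Combining Theorems 2–4 yields a lower bound for every CAD method.

**Corollary 1.** *Suppose that $\mathcal P$ has a Bayes class of size at most $2^k$. Put $n=N_{\rm CAD}(\mathcal P,\varepsilon)$ and $N=N_{\rm PN}(\mathcal P,16\varepsilon)$. Then*
$$N=O\big(\min\{nk,\ \sqrt{nk}/\varepsilon,\ n/\varepsilon\}\big),$$
*or equivalently,*
$$n=\Omega\big(\max\{N/k,\ \varepsilon^2N^2/k,\ \varepsilon N\}\big).$$

## 4 A worst-case example

In this section, we show that none of the three terms in Corollary 1 can be improved.

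### 4.1 Construction

Put $\Lambda=6(2+\kappa)/\kappa$ and assume
$$k\ge2,\qquad \varepsilon\le1/512,\qquad 2\Lambda/\varepsilon\le n\le k/\varepsilon^2. \tag{3}$$
Define
$$s=\max\Big\{1,\Big\lfloor\tfrac12\min\{\varepsilon\sqrt{nk},\ \varepsilon n/\Lambda\}\Big\rfloor\Big\},\quad m=\lfloor k/s\rfloor-1,\quad \beta=\Lambda/n,\quad \gamma=256\varepsilon.$$
Eq. (3) implies $s\le k/2$, $m\ge1$, $s\beta\le\varepsilon/2$, and $\gamma\le1/2$.

The input space has $s$ blocks. Block $i$ consists of a point $z_i$ of mass $1/(2s)$ and a copy $K_i$ of $\mathbb F_2^m$, over which mass $\beta$ is spread uniformly. The remaining mass lies on one further point, which is always positive.

Each block has parameters $\theta_i\in\{1,-1\}$ and $w_i\in\mathbb F_2^m$, which determine the labels as follows.

- The label of $z_i$ is positive with probability $(1+\gamma\theta_i)/2$.
- If $\theta_i=1$, the region $K_i$ is mixed, and its labels are fair coins.
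- If $\theta_i=-1$, the region $K_i$ is noiseless, and $x\in K_i$ has label $(-1)^{\langle w_i,x\rangle}$.

Let $\mathcal P_{n,k,\varepsilon}$ be the set of all these distributions.

A single A sample in $K_i$ reveals that $\theta_i=1$. A PN learner has two slower ways to find $\theta_i$. It can collect about $m$ samples in $K_i$ to tell a parity from noise, or about $1/\gamma^2$ samples at $z_i$ to detect the bias. The choice of $s$ balances these two costs.

### 4.2 Results

Appendix F proves the following theorem.

**Theorem 5.** *Under Eq. (3), the model $\mathcal P_{n,k,\varepsilon}$ has a Bayes class of size at most $2^k$, and $N_{\rm CAD}(\mathcal P_{n,k,\varepsilon},\varepsilon)\le n$. There is a constant $c_\kappa>0$ such that every PN learner with at most*
$$c_\kappa\min\{nk,\ \sqrt{nk}/\varepsilon,\ n/\varepsilon\}$$
*samples has worst-case expected excess risk at least $32\varepsilon$ on this model. Moreover, for some distribution in the model, its excess risk exceeds $16\varepsilon$ with probability at least $1/7$.*

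Together with Corollary 1, this determines the worst case.

**Corollary 2.** *Let $\mathcal P$ range over all models with a Bayes class of size at most $2^k$. Under Eq. (3),*
$$\sup\big\{N_{\rm PN}(\mathcal P,16\varepsilon):N_{\rm CAD}(\mathcal P,\varepsilon)\le n\big\}=\Theta\big(\min\{nk,\ \sqrt{nk}/\varepsilon,\ n/\varepsilon\}\big).$$
*For $k\ge2$ and $\varepsilon\le\min\{1/512,1/(2\Lambda)\}$,*
$$\sup_{\mathcal P}\frac{N_{\rm PN}(\mathcal P,16\varepsilon)}{N_{\rm CAD}(\mathcal P,\varepsilon)}=\Theta\big(\min\{k,1/\varepsilon\}\big).$$

For the second lower bound, take $n=\lceil2\Lambda/\varepsilon\rceil$ and use $\sqrt{k/\varepsilon}\ge\min\{k,1/\varepsilon\}$.

### 4.3 Discussions

The value of ambiguous data changes abruptly when $n$ is of order $1/\varepsilon$. Suppose that $\mathcal A$ has expected excess risk at most $\varepsilon$, and ask a PN learner for excess risk at most $16\varepsilon$ with probability greater than $6/7$. If $n\le1/(400\kappa\varepsilon)$, then $25(1+\kappa)n$ samples suffice in every model. Indeed, by Markov's inequality, the learner of Theorem 1 truncated at that size succeeds with probability at least $\frac{15}{16}-\frac1{25}-\frac1{25}>\frac67$. At $n=\lceil2\Lambda/\varepsilon\rceil$, Theorem 5 shows that the same task can require $\Omega(n\min\{k,1/\varepsilon\})$ samples.

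Our results support the view of Otani et al. (2020) when the decision boundary is simple. If it is known to be a line in the plane, as in their toy problem, no method can save more than a factor $O(\log(2n))$, up to the constant factor in accuracy. In general, however, the saving can be quadratic. For $k\ge1/\varepsilon$, our example reduces the sample size from $\Omega(1/\varepsilon^2)$ to $O(1/\varepsilon)$.

These statements compare the best learners for the two kinds of data. Our reductions may take exponential time or more, so the CAD-SVM may still have a larger advantage over the ordinary SVM.

Finally, Eq. (2) cannot simply be dropped from Corollary 1. Replace $\kappa\nu(x)$ by $p(x,1)p(x,-1)/\mu(x)$ and renormalize. Take a point of mass $1/2$ with bias $\gamma\theta$ as above, and spread the other half of the mass uniformly over a large set $K$. If $\theta=1$, let $\Pr(y=1\mid x)=3/4$ on $K$. If $\theta=-1$, let it be $1$ on a random half of $K$ and $1/2$ on the rest. Two classifiers form a Bayes class. The frequencies of the A label in the two cases differ by a constant, so $O(1)$ samples give expected excess risk $\varepsilon$. As $|K|\to\infty$, the P and N samples in $K$ become indistinguishable between the cases, and the argument of Appendix F shows that a PN learner needs $\Omega(1/\varepsilon^2)$ samples.

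## 5 Conclusion

We studied ambiguous samples drawn from the overlap of two classes, and showed that they can be removed from any learner at a bounded cost in ordinary samples. For finite Bayes classes in the range of Eq. (3), we determined the worst-case cost up to constant factors in sample size and accuracy.

Two questions remain. For classes of finite VC dimension, we do not know whether the logarithmic factor in Theorem 2 is necessary. We also do not know whether the simulation can be made efficient for convex learners such as the CAD-SVM.

## A Proof of Lemma 1

Continue the schedule indefinitely. Each slot independently yields $(x,y)$ with probability $p(x,y)/(1+\kappa)$, yields $(x,0)$ with probability $\kappa\nu(x)/(1+\kappa)$, or yields nothing. The items produced are therefore independent with law $p_0$, and at least $n$ of them have appeared by the $n$th sample slot. In the second case, only the denominator changes, to $1+2\kappa$.

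In both cases the mean length of the schedule is at most $\ell/2$. By Markov's inequality, the length is at most $\ell$ with probability at least $1/2$. This gives the last claim. ∎

## B Proof of Theorem 1

Draw a schedule, a seed, and samples for the sample slots, and condition on them. Let $m$ be the number of probe slots. Write $G_m(o_1,\dots,o_m)$ for the output of $\mathcal A$ when these slots hold $o_1,\dots,o_m$.

Draw further samples $(x_1,y_1),\dots,(x_m,y_m)$ from $p$. For $j=m,\dots,1$, define
$$G_{j-1}(o_{<j})=\begin{cases}G_j(o_{<j},\bot)&\text{if this classifier predicts }y_j\text{ at }x_j,\\ G_j(o_{<j},x_j)&\text{otherwise.}\end{cases}$$
The learner outputs $G_0$. Note that the function $G_j$ depends only on the samples with index greater than $j$.

For the analysis, let $O_1,\dots,O_m$ be probes independent of everything else. Put $u(f)=1_{\mathcal E(f)\le\alpha}$ and $u_j=\mathbb E\,u(G_j(O_1,\dots,O_j))$.

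Fix $j$, and condition also on $O_{<j}$ and the samples with index greater than $j$. This fixes $f=G_j(O_{<j},\bot)$ and every $f_x=G_j(O_{<j},x)$. The classifier $G_j(O_{<j},O_j)$ is obtained from $f$ by switching to $f_x$ with probability $\nu(x)$. The classifier $G_{j-1}(O_{<j})$ is obtained by switching with probability $p(x,-f(x))$. By Eq. (1), the conditional mean of $u$ for the latter minus that for the former is
$$\sum_{x:f(x)\ne h^*(x)}\sigma(x)\big(u(f_x)-u(f)\big)\ \ge\ -u(f)\,\mathcal E(f)\ \ge\ -\alpha.$$
Hence $u_{j-1}\ge u_j-\alpha$, and so $u_0\ge u_m-m\alpha$.

Now remove the initial conditioning. By Lemma 1, the mean of $u_m$ is $\Pr(\mathcal E(f_{\mathcal A})\le\alpha)$. Since $\mathbb Em=\kappa n$ and the learner uses $n+m$ samples, the theorem follows. ∎

## C Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We use induction on $m$, the case $m=0$ being trivial. Condition on $\operatorname{op}^2,\dots,\operatorname{op}^m$, and let $V_0,V_1$ be the values of the inner expression at $z_1=0,1$. Since $1-t_1\ge t_1$,
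$$(1-t_1)\max\{V_0,V_1\}+t_1\min\{V_0,V_1\}\ge(1-t_1)V_0+t_1V_1.$$
Take expectations and apply the induction hypothesis to $F(0,\cdot)$ and $F(1,\cdot)$. ∎

*Proof of Theorem 2.* Consider one game at $x$ between $h^*$ and an opponent $h$. The *ideal run* uses the same schedule, seed, and samples, but fills every probe slot using $o_{h^*}$.

Condition on the schedule, the seed, all inputs $x_i$, and the labels outside the disputed slots. The game and the ideal run agree outside those slots. Let $F(z)$ indicate that $\mathcal A$ outputs $h^*(x)$ at $x$ when the disputed slots with $z_i=1$ hold $x_i$ and the others hold $\bot$. The player $h^*$ maximizes $F$, and $h$ minimizes it. Apply Lemma 2 with $t_i=\nu(x_i)/\mu(x_i)$, and average over the labels on which we conditioned. We obtain
$$\Pr(h\text{ wins}\mid\text{schedule, seed, inputs})\le\Pr(\text{the ideal run errs at }x\mid\text{schedule, seed, inputs}), \tag{4}$$
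where erring means disagreeing with $h^*$. The right-hand side does not depend on $h$.

For part 1, predict the common value wherever the two classifiers agree. Elsewhere, follow the winner of one game on an unconditioned schedule. The same samples serve all test points. Eq. (4) and Lemma 1 give the claim.

For part 2, draw $2b$ independent short schedules, each with its own seed and samples. Every pair of classifiers that disagree at $x$ plays one game on each schedule. Say that $g$ *beats* $h$ if it wins more than $b$ of these games. Predict $1$ if some $g\in\mathcal H$ with $g(x)=1$ beats every $h\in\mathcal H$ with $h(x)=-1$. Otherwise, predict $-1$.

For either value of $h^*(x)$, an error implies that some opponent wins at least $b$ games against $h^*$. Let $\delta_j$ be the right-hand side of Eq. (4) for schedule $j$. These variables are independent, and $\mathbb E\delta_j\le2\delta(x)$ by Lemma 1.

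Given all schedules, seeds, and inputs, the $2b$ games against a fixed opponent are independent. Their outcomes depend on the opponent only through its restriction to the inputs, and there are at most $2^b$ such restrictions. A union bound shows that the error probability is at most
$$2^b\sum_{J\subseteq\{1,\dots,2b\},\ |J|=b}\mathbb E\prod_{j\in J}\delta_j\ \le\ 2^b\,4^b\,(2\delta(x))^b=(16\delta(x))^b.$$
This is at most $16\delta(x)$ when $16\delta(x)\le1$, and otherwise the claim is trivial.

The choice $b=k$ is immediate. For VC dimension $v$, put $u=\lceil2\log_2(6\ell)\rceil\ge4$ and $b=vu$. Then $2^u\ge6\ell\cdot2^{u/2}\ge6\ell u$. Sauer's lemma bounds the number of restrictions by $(2eb\ell/v)^v\le(6\ell u)^v\le2^b$. ∎

## D Proof of Theorem 3

Here and in Appendix E we use the variational inequality
$$\mathbb E_QF\le{\rm KL}(Q\|P)+\ln\mathbb E_Pe^F, \tag{5}$$
valid for distributions $P,Q$ and bounded $F$. The selection step below is the Gibbs rule of PAC-Bayesian theory (Catoni, 2007).

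**The learner.** Start from any classifier $f_0$. At stage $j\ge1$, draw a short schedule with parameter $2\kappa$, a seed, and a fresh sample $(x_i,y_i)$ for every slot. Let $V$ be the set of probe slots with $y_i\ne f_{j-1}(x_i)$. For $J\subseteq V$, let $f^J$ be the output of $\mathcal A$ when the slots in $J$ hold their inputs $x_i$ and all other probe slots hold $\bot$.

Let $\hat R$ be the empirical error on $M=2^j\ell$ further samples, and put $\lambda=4\ell$. Draw $J$ from the distribution $\hat Q(J)\propto\exp(-\lambda\hat R(f^J))$, and set $f_j=f^J$.

**The selection error.** Let $P$ be uniform on the subsets of $V$. The distribution $\hat Q$ minimizes $\mathbb E_Q\hat R(f^J)+{\rm KL}(Q\|P)/\lambda$ over $Q$. Together with Eq. (5), this gives, for every $Q$,
$$\mathbb E_{\hat Q}R(f^J)\le\mathbb E_Q\hat R(f^J)+\frac{{\rm KL}(Q\|P)}\lambda+\frac1\lambda\ln\mathbb E_Pe^{\lambda(R(f^J)-\hat R(f^J))}.$$
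If $Q$ is chosen independently of the $M$ validation samples, Jensen's inequality and Hoeffding's lemma yield
$$\mathbb E\,\mathcal E(f_j)\le\mathbb E\,\mathbb E_Q\,\mathcal E(f^J)+\frac{\mathbb E\,{\rm KL}(Q\|P)}\lambda+\frac\lambda{8M}. \tag{6}$$

**The comparison distribution.** Write $a=\mathbb E\,\mathcal E(f_{\mathcal A})$ and $a_j=\mathbb E\,\mathcal E(f_j)$. For the analysis only, mark each $i\in V$ independently as *genuine* with probability $\nu(x_i)/p(x_i,y_i)$, and as *spurious* otherwise. Given $f_{j-1}$, a probe slot is genuine with input $x$ with probability $\nu(x)$. By Eq. (1), it is spurious with probability $\mathcal E(f_{j-1})$.

Let $Q$ be uniform on the subsets of the genuine slots. When $J\sim Q$, each probe slot independently holds $x$ with probability $\nu(x)/2$. By Lemma 1, the first term on the right of Eq. (6) is at most $2a$. Also, ${\rm KL}(Q\|P)$ is $\ln2$ times the number of spurious slots, so its mean is at most $\ell a_{j-1}$. Therefore
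$$a_j\le2a+a_{j-1}/4+2^{-j-1}.$$
Since $a_0\le1$, induction gives $a_j\le3a+2^{-j}$.

Stop after $L=\lceil\log_2(1/\varepsilon)\rceil$ stages. The number of samples is at most $\sum_{j=1}^L(1+2^j)\ell\le3\cdot2^L\ell\le6\ell/\varepsilon$. ∎

## E Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* Fix the value of $W$. Put $\bar p=\mathbb E[p\mid W]$ and $\bar\nu(x)=\min_y\bar p(x,y)$. For each $h$ of positive posterior probability, put $p_h=\mathbb E[p\mid W,h^*=h]$. Since $h$ is a Bayes classifier of every distribution in this average,
$$\nu_h(x):=\mathbb E[\nu(x)\mid W,h^*=h]=p_h(x,-h(x))=\min_yp_h(x,y).$$

Let $\phi(a,b)=a\ln(a/b)-a+b$, with $\phi(0,b)=b$. This is the integral of $|a-t|/t$ over the interval between $a$ and $b$. It is nonnegative, and it increases when either argument moves away from the other.

If $\nu_h(x)\le\bar\nu(x)$, choose $y$ with $p_h(x,y)=\nu_h(x)$. Otherwise, choose $y$ with $\bar p(x,y)=\bar\nu(x)$. In both cases, monotonicity gives $\phi(\nu_h(x),\bar\nu(x))\le\phi(p_h(x,y),\bar p(x,y))$. Hence
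$$\sum_x\phi(\nu_h(x),\bar\nu(x))\le{\rm KL}(p_h\|\bar p).$$

It remains to account for the outcome $\bot$. The masses $a=\sum_x\nu_h(x)$ and $b=\sum_x\bar\nu(x)$ are at most $1/2$. The integral formula and the log-sum inequality therefore give
$$\phi(1-a,1-b)\le\phi(a,b)\le\sum_x\phi(\nu_h(x),\bar\nu(x)).$$
Thus the law of $O$ given $W$ and $h^*=h$ has relative entropy at most $2\,{\rm KL}(p_h\|\bar p)$ with respect to the law of a probe for $\bar p$. Mutual information is at most the average relative entropy with respect to any fixed law. Averaging over $h$ and $W$ proves the lemma. ∎

*Proof of Theorem 4.* Let $\mathcal H$ be the Bayes class, and fix a choice of $h^*\in\mathcal H$ for each $p\in\mathcal P$. Put
$$B=\big\lceil\sqrt{k/\ell}\,/\varepsilon\big\rceil,\qquad T=2\ell B,\qquad M=\ell B.$$
We will use at most $N=2T+2M=6\ell B\le6\sqrt{\ell k}/\varepsilon+6\ell$ samples.

**Step 1: Reduction to a prior.** The mean predictions of a PN learner form a point of the compact convex set $[-1,1]^{(\mathcal X\times\{1,-1\})^N\times\mathcal X}$, and every such point defines a learner. For each $p$, the expected excess risk is a continuous affine function of this point.

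For a continuous function that is affine in each of two variables ranging over compact convex sets, minimization and maximization can be exchanged (Sion, 1958). It thus suffices to attain average excess risk $6\varepsilon$ for each finitely supported prior on $\mathcal P$. The exchange gives one learner for each finite subset of $\mathcal P$, and compactness gives one for all of $\mathcal P$. From now on, $p$ is drawn from such a prior.

**Step 2: The input of $\mathcal A$ carries little information about $h^*$.** Given $p$, draw the following independently:

- samples $Z_1,Z_2,\dots$ from $p$, with $D_t=(Z_1,\dots,Z_t)$;
- samples $(x_i,y_i)$ and $(x_i',y_i')$ from $p$ for $i=1,\dots,M$, whose $2M$ inputs form the list $U$;
- a sequence $Y=(Y_1,\dots,Y_{2\ell})$ of $\ell$ samples from $p$ followed by $\ell$ probes.

The learner will not observe $Y$. By the chain rule and Lemma 3,
$$I(h^*;Y\mid U,D_t)\le2\sum_{j=1}^{2\ell}I(h^*;Z_{t+1}\mid U,D_t,Y_{<j}).$$
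For each $j$, the chain rule also shows that the information terms on the right sum over $T\le t<2T$ to at most $\ln|\mathcal H|\le k$. Hence some $t$ in this range, depending only on the prior, satisfies $I(h^*;Y\mid U,D_t)\le4\ell k/T=2k/B$.

Fix this $t$ and put $W=(U,D_t)$. Let $Q$ be the law of $Y$ given $W$, and $Q_h$ its law given $W$ and $h^*=h$. Below, $h$ ranges over the classifiers of positive posterior probability. We have shown that
$$\mathbb E\,{\rm KL}(Q_{h^*}\|Q)\le2k/B. \tag{7}$$

**Step 3: Candidate classifiers.** Let $f_Y(x)\in[-1,1]$ be the mean prediction of $\mathcal A$ at $x$ over its seed and a short schedule, with the slots filled in order from $Y$. By Lemma 1, the function $\bar f_p=\mathbb E[f_Y\mid p]$ has excess risk at most $2\varepsilon$.

Split $D_T$ into $B$ blocks of $2\ell$ samples. For each $h$, apply $o_h$ to the last $\ell$ samples of every block, obtaining sequences $Y^{h,1},\dots,Y^{h,B}$. Define
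$$g_h=\frac1B\sum_{j=1}^Bf_{Y^{h,j}},\qquad q_h=\mathbb E_{Y\sim Q_h}f_Y,\qquad \|f\|^2=\frac1{2M}\sum_{i=1}^M\big(f(x_i)^2+f(x_i')^2\big).$$

Let $x$ be an entry of $U$. Given $p$ and $U$, the value $g_{h^*}(x)$ is an average of $B$ independent variables in $[-1,1]$ with mean $\bar f_p(x)$. It is also a function of $(W,h^*)$. Since $Y$ is independent of $W$ given $p$,
$$g_{h^*}(x)-q_{h^*}(x)=\mathbb E\big[g_{h^*}(x)-\bar f_p(x)\mid W,h^*\big].$$
Jensen's inequality gives $\mathbb E\|g_{h^*}-q_{h^*}\|^2\le1/B$. Together with Eq. (7), this shows that the penalty
$$\Gamma(h)={\rm KL}(Q_h\|Q)+k\|g_h-q_h\|^2$$
satisfies $\mathbb E\,\Gamma(h^*)\le3k/B$.

**Step 4: Selection.** We use symmetrization with an exchangeable reference distribution and a two-level chain, as in Catoni (2007) and Audibert and Bousquet (2007). Put
$$S(f)=\frac1M\sum_iy_if(x_i),\qquad S'(f)=\frac1M\sum_iy_i'f(x_i'),\qquad \rho=\frac1{\sqrt{k\ell}}.$$
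Let $\hat h$ maximize $S(g_h)-\rho\Gamma(h)$, with ties broken in a fixed order. The learner takes the test point as $x_1'$ and predicts with mean $g_{\hat h}(x_1')$. It does not use the labels $y_i'$. On data of probability zero under the prior, it predicts arbitrarily.

The objects $Q,Q_h,g_h,q_h$, and $\Gamma$ are unchanged when $U$ is permuted. In particular, the expected product of the test label and the prediction equals $\mathbb ES'(g_{\hat h})$.

Condition on $p$, $D_t$, and the unordered pairs $\{(x_i,y_i),(x_i',y_i')\}$. The orders within the pairs are independent and uniform, and the objects just listed are fixed. Hoeffding's lemma gives, for every fixed $f$ and $\lambda>0$,
$$\mathbb E\exp\big(\lambda(S-S')(f)\big)\le\exp\big(2\lambda^2\|f\|^2/M\big). \tag{8}$$
Define
$$\Delta_1=\max_h\big[(S-S')(q_h)-\rho\,{\rm KL}(Q_h\|Q)\big],$$
$$\Delta_2=\max_h\big[(S-S')(g_h-q_h)-\rho k\|g_h-q_h\|^2\big].$$

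By Eq. (5), $\Delta_1\le\rho\ln\mathbb E_{Y\sim Q}\exp((S-S')(f_Y)/\rho)$. Jensen's inequality and Eq. (8) then give $\mathbb E\Delta_1\le2/(\rho M)$.

For $\Delta_2$, take $\lambda=\rho kM/2$ in Eq. (8) and sum over $h$. This gives $\mathbb Ee^{\lambda\Delta_2}\le|\mathcal H|$, so $\mathbb E\Delta_2\le k/\lambda=2/(\rho M)$.

By the definitions of $\Delta_1$, $\Delta_2$, and $\hat h$,
$$S'(g_{\hat h})\ge S(g_{\hat h})-\rho\Gamma(\hat h)-\Delta_1-\Delta_2\ge S(g_{h^*})-\rho\Gamma(h^*)-\Delta_1-\Delta_2.$$
Take unconditional expectations, and note that $\mathbb ES(g_{h^*})=\mathbb E[y_1\bar f_p(x_1)]$. The average excess risk of the learner is at most
$$2\varepsilon+\frac12\Big(\frac{3\rho k}B+\frac4{\rho M}\Big)=2\varepsilon+\frac{7\sqrt{k/\ell}}{2B}\le6\varepsilon.\qquad∎$$

## F Proof of Theorem 5

**The Bayes class.** On block $i$, use the constant classifier $1$ if $\theta_i=1$. Otherwise, use $-1$ at $z_i$ and the parity given by $w_i$ on $K_i$. This gives at most $(1+2^m)^s\le2^{s(m+1)}\le2^k$ classifiers.

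**The CAD learner.** Predict $1$ at $z_i$ if an A sample falls in $K_i$, and $-1$ otherwise. Predict $1$ at all other points.

The regions $K_i$ contribute at most $s\beta\le\varepsilon/2$ to the excess risk. The prediction at $z_i$ can be wrong only if $\theta_i=1$. In that case, each training sample is an A sample in $K_i$ with probability at least
$$\frac{\kappa\beta/2}{1+\kappa/2}=\frac6n.$$
The prediction is therefore wrong with probability at most $e^{-6}<1/256$. Since $\sigma(z_i)=\gamma/(2s)$, the points $z_i$ contribute at most $\gamma/512=\varepsilon/2$ in expectation.

**The lower bound.** We use Assouad's method (see Tsybakov, 2009). Draw all $\theta_i$ and $w_i$ independently and uniformly, and suppose that a PN learner receives
$$N\le\min\Big\{\frac{mn}{4\Lambda},\ \frac s{16\gamma^2}\Big\} \tag{9}$$
samples.

Fix $i$ and the parameters of the other blocks. Let $P_+$ and $P_-$ be the laws of the training set for $\theta_i=1$ and $\theta_i=-1$, averaged over $w_i$. Let $P_\circ$ be its law when $z_i$ has bias $-\gamma$ and $K_i$ has fair labels. The inputs have the same distribution under all three laws. We write ${\rm TV}$ for total variation distance.

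Since $\gamma\le1/2$,
$${\rm KL}(P_+\|P_\circ)=\frac N{2s}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{2N\gamma^2}s\le\frac18.$$
Pinsker's inequality gives ${\rm TV}(P_+,P_\circ)\le1/4$.

If the training inputs in $K_i$ are linearly independent, a uniformly random parity labels them by independent fair coins. A list of $j$ uniform vectors in $\mathbb F_2^m$ is dependent with probability at most $\sum_{a=0}^{j-1}2^{a-m}=(2^j-1)2^{-m}$. The number of inputs in $K_i$ is binomial with parameters $N$ and $\beta$, and $N\beta\le m/4$. Hence
$${\rm TV}(P_\circ,P_-)\le2^{-m}\big((1+\beta)^N-1\big)\le2^{-m}(e^{m/4}-1)\le\frac14.$$
The last inequality is checked directly for $m\le3$. For $m\ge4$, it follows from $(e^{1/4}/2)^m\le e/16$.

Thus ${\rm TV}(P_+,P_-)\le1/2$, and the learner disagrees with $\theta_i$ at $z_i$ with probability at least $1/4$. The excess risk incurred on $z_1,\dots,z_s$ therefore has mean at least $\gamma/8=32\varepsilon$. It is never larger than $\gamma/2=128\varepsilon$, so it exceeds $16\varepsilon$ with probability at least $(32-16)/(128-16)=1/7$. Both bounds hold on average over the parameters, so each holds for some distribution in the model.

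**The size of the bound.** Since $k/s\ge2$, we have $m\ge k/(3s)$. The definition of $s$ gives
$$\tfrac14\min\{\varepsilon\sqrt{nk},\ \varepsilon n/\Lambda\}\le s\le\max\{1,\ \varepsilon\sqrt{nk}\}.$$
Consequently,
$$mn\ge\tfrac13\min\{nk,\ \sqrt{nk}/\varepsilon\},\qquad s/\varepsilon^2\ge\tfrac14\min\{\sqrt{nk}/\varepsilon,\ n/(\Lambda\varepsilon)\}.$$
The right-hand side of Eq. (9) is therefore at least $c_\kappa\min\{nk,\sqrt{nk}/\varepsilon,n/\varepsilon\}$, for a constant $c_\kappa>0$ that depends only on $\kappa$. ∎
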